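# Recovering the Energy Function from a Denoising Auto-Encoder: Optimal Accuracy at Near-Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized denoising auto-encoder represents a distribution only through a Markov chain. Bengio, Yao, Alain and Vincent suggested recovering the energy function by adding local log-ratios along a path, and asked how far such estimates can be trusted. We answer this question for arbitrary corruption and for discrete or continuous data. Let $\varepsilon$ be the excess denoising loss, $\gamma$ the spectral gap of the true chain, and $V$ the variance of the energy. We show that with $q$ calls to the denoiser, the worst-case mean squared error of any estimator, with errors capped at one nat, is at least of order $\min\{1,(\varepsilon+V/q)/\gamma\}$. We give an algorithm that attains this bound, up to an arbitrarily small loss in the exponent of $\gamma q$. Neither bound involves the dimension or the number of states. A sum along one prescribed path has no such guarantee. Our algorithm instead compares points through paths that need not meet, combined by a recursion of trimmed means.

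## 1 Introduction

A generalized denoising auto-encoder (DAE) is a conditional model $P_\theta(X|\tilde X)$ trained to undo a known corruption $\mathcal C(\tilde X|X)$ of data $X\sim\mathcal P$. Bengio et al. (2013a) made it a generative model by alternating corruption and reconstruction. Such a model produces samples, but it has no formula saying which of two examples is the more probable. That information lies in the energy $U=-\log\mathcal P$. How accurately can $U$ be extracted from a trained denoiser, and at what cost?

For exact conditionals, the classical method is to multiply probability ratios along a path (Brook, 1964; Besag, 1974). Section 2.4 of Bengio et al. (2013a) gives its counterpart for DAEs. For a path $\omega=(x_0,\tilde x_0,x_1,\dots,\tilde x_{t-1},x_t)$, put

$$u(x,\tilde x)=\log\frac{\mathcal C(\tilde x|x)}{P_\theta(x|\tilde x)},\qquad S(\omega)=\sum_{s=0}^{t-1}\big[u(x_s,\tilde x_s)-u(x_{s+1},\tilde x_s)\big].\tag{1}$$

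They suggest $S(\omega)$ as an estimate of $U(x_0)-U(x_t)$, with consecutive points close together and $\tilde x_s$ their midpoint. They also ask how reliable the local terms are and how $\tilde x$ should be chosen. The difficulty is that training controls only an average over typical pairs $(X,\tilde X)$. Elsewhere the denoiser can be arbitrary.

Several later results tolerate an imperfect model. Alain et al. (2016) apply matrix perturbation theory to the stationary distribution of the learned chain. Gaitonde and Mossel (2025) stabilize corrupted chains by restarting them from a suitable distribution. Both concern the distribution of samples, rather than the evaluation of a density. Koehler et al. (2023) convert score matching loss into distributional error through isoperimetric constants, for models that already have an energy. Chewi et al. (2025) do obtain density values from an approximate score, but use it at a whole range of noise levels. A DAE has only one.

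Another line of work evaluates probabilities directly. The estimator of Bengio et al. (2013b) averages reconstruction densities, so it needs samples that land near the test point. The closest earlier result is by Bressan et al. (2018). They multiply ratios along random walks and wait for collisions, obtaining a normalized probability in $\tilde O(\tau/\|\mathcal P\|_2)$ steps, where $\tau$ is the mixing time. This assumes an exactly reversible chain, and for uniform data the cost grows as the square root of the number of states. Methods that tolerate wrong pairwise measurements on well-connected graphs (Arora et al., 2008; Maunu and Lerman, 2020) process the whole graph, which here is exponentially large or infinite.

We show that the energy, up to an additive constant, can be recovered from an imperfect denoiser at a cost independent of the size of the state space (Theorem 1). We then show that the accuracy is optimal up to a constant factor (Theorem 2), and that the cost is nearly optimal even when the denoiser is exact (Theorem 3).

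The starting point is that two points can be compared without joining them. If an exact chain runs from $x$ until it mixes, its path sum has mean $U(x)-\mathbb EU$, as in the usual series solution of Poisson's equation. The second term is the same for every $x$. With an imperfect denoiser some paths return arbitrary values. Trimming them still leaves an error proportional to the spread of $U$, which typically grows with the dimension. We therefore attach a coarser energy estimate to the end of each path, which reduces the spread before trimming, and we recurse. Repeated trimming is borrowed from approximate Byzantine agreement (Dolev et al., 1986; see also Haeupler et al., 2025). Trees of local queries were used to correct expander codes by Hemenway et al. (2013).

> **Algorithm 1. The branching energy estimator $\hat U_k(x)$.** Its parameters are a path length $t$ and a branching number $m$ divisible by 4. The interquartile mean (IQM) of $m$ numbers is the average of the middle $m/2$.
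>
> 1. If $k=0$, return $0$.
> 2. Independently for $i=1,\dots,m$:
>    - from $x_0=x$, draw a $t$-step path $\omega_i$ by $\tilde x_s\sim\mathcal C(\cdot|x_s)$ and $x_{s+1}\sim P_\theta(\cdot|\tilde x_s)$;
>    - set $Z_i=S(\omega_i)+\hat U_{k-1}(x_t)$, using fresh randomness.
> 3. Return $\mathrm{IQM}(Z_1,\dots,Z_m)$.

## 2 Path Estimators of the Energy

### 2.1 Definitions

All distributions have densities with respect to fixed $\sigma$-finite measures, and logarithms are natural. The pair $(X,\tilde X)$ has density $\mathcal P(x)\mathcal C(\tilde x|x)$, with marginal $\mathcal P(\tilde x)$ and posterior $\mathcal P(x|\tilde x)$. The **excess loss** of the denoiser is

$$\varepsilon=\mathbb E\,r(X,\tilde X),\qquad r(x,\tilde x)=\log\frac{\mathcal P(x|\tilde x)}{P_\theta(x|\tilde x)}.$$

This is the population training criterion minus its smallest possible value, and we assume it is finite. We set $u=0$ wherever a density in (1) vanishes. By Bayes' rule, almost surely,

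$$u(X,\tilde X)=U(X)+\log\mathcal P(\tilde X)+r(X,\tilde X).\tag{2}$$

The *true chain* alternates $\mathcal C$ with the posterior, and the *model chain* alternates $\mathcal C$ with $P_\theta$. The operator $\mathcal T$ of the true chain is self-adjoint and positive semidefinite on $L^2(\mathcal P)$. Its **gap** is the infimum of $\mathcal E(f)/\operatorname{Var}f$, where

$$\mathcal E(f)=\langle f,(I-\mathcal T)f\rangle=\mathbb E\operatorname{Var}(f(X)\mid\tilde X).$$

If the gap is at least $\gamma\in(0,1]$, then $\operatorname{Var}(\mathcal T^tf)\le e^{-2\gamma t}\operatorname{Var}f$.

An estimator knows $\mathcal C$, receives a test point, and makes **calls** to the denoiser. A call submits any $\tilde x$ and returns the entire distribution $P_\theta(\cdot|\tilde x)$. The lower bounds allow this much, whereas Algorithm 1 uses only one sample and two density values per call. We measure error by

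$$\|Z\|_*=\big(\mathbb E\min\{Z^2,1\}\big)^{1/2},\qquad \operatorname{err}(\hat U)=\inf_{c\in\mathbb R}\|\hat U(X)-U(X)-c\|_*.$$

The expectation covers both $X\sim\mathcal P$ and the randomness of the estimator. The functional $\|\cdot\|_*$ obeys the triangle inequality. Hence, for independent examples, $\hat U(X)-\hat U(X')$ estimates $U(X)-U(X')$ with error at most $2\operatorname{err}(\hat U)$.

We also use the Hellinger distance, $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. It satisfies $\mathrm{TV}\le H$ and $H^2\le\mathrm{KL}$, and $H^2$ is subadditive over products.

### 2.2 One Path Is Not Enough

**Proposition 1.**

**(a)** *Let $\mathcal P$ be uniform on $\{0,1\}^d$, and let $\mathcal C$ be salt-and-pepper noise of rate $1/2$. For every $f:\{0,1\}^d\to[0,d]$ there is a denoiser with $\varepsilon\le de^{-d/32}$ such that $S(\omega)=f(x_0)-f(x_t)$ whenever each $\tilde x_s$ is within Hamming distance $d/8$ of $x_s$ and $x_{s+1}$.*

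**(b)** *There is a sequence of problems, with constant energy and gap bounded below, that has the following property. Fix $\varepsilon>0$ and any rule that joins two independent examples by a possible path of the true chain without consulting $P_\theta$. Then for some denoisers of excess loss $\varepsilon$, $|S(\omega)|\to\infty$ in probability.*

*Proof.* (a) The noise flips each bit with probability $1/4$, and $\mathcal P(x|\tilde x)=\mathcal C(\tilde x|x)$. Multiply this posterior by $e^{-f(x)}$ when $|x-\tilde x|\le d/8$, and renormalize. The normalizer is at most 1, so Hoeffding's inequality gives $\varepsilon\le d\Pr(|X-\tilde X|\le d/8)\le de^{-d/32}$. The normalizer cancels in each term of (1).

(b) Let $\mathcal P$ be uniform on the vertices of a growing 3-regular expander, and let $\tilde X$ be a random edge at $X$. The true chain is the lazy random walk. On each edge $e$, let $P_\theta$ give the endpoints probabilities $(1\pm a\sigma_e)/2$. Here the $\sigma_e$ are independent uniform signs, and $-\frac12\log(1-a^2)=\varepsilon$. Then

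$$S(\omega)=\log\frac{1+a}{1-a}\sum_e n_e\sigma_e,$$

where $n_e$ is the signed number of crossings of $e$. The edges with $n_e\ne0$ connect the two examples, so their number $\ell$ tends to infinity in probability. By the Littlewood–Offord inequality of Erdős (1945), the integer $\sum_e n_e\sigma_e$ takes any one value with probability $O(\ell^{-1/2})$. Thus $\mathbb E(1+|S|)^{-1}\to0$, and the same holds for some fixed choice of signs. ∎

In (a), short steps through midpoints return a completely arbitrary energy. They return the same answer along every such path, so comparing paths would not expose the error. Part (b) shows that no other prescribed choice of intermediate points works in general.

## 3 Recovering the Energy with Branching Paths

### 3.1 Path Errors and Trimming

Errors along the true chain are negatively correlated. The argument uses reversibility, in the spirit of Lyons and Zheng (1988).

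**Lemma 1.** *For a $t$-step path of the true chain with $X_0\sim\mathcal P$, the error $R=S(\omega)-U(X_0)+U(X_t)$ satisfies $\|R\|_*^2\le6t\varepsilon$.*

*Proof.* We have $\mathbb Ee^{-r}\le1$ and $r+e^{-r}-1\ge\frac13\min\{r^2,1\}$. Hence $\|r\|_*^2\le3\varepsilon$. Put

$$\bar r=r\,\mathbf 1\{|r|\le1\},\qquad \zeta_s=\bar r(X_s,\tilde X_s)-\bar r(X_{s+1},\tilde X_s).$$

By (2), $R=\sum_s\zeta_s$ except with probability at most $2t\Pr(|r|>1)$.

Given $\tilde X_s$, the points $X_s$ and $X_{s+1}$ are independent and identically distributed, so $\mathbb E\zeta_s^2\le2\mathbb E\bar r^2$. Let $b(x)=\mathbb E[\zeta_0|X_0=x]$. Exchanging $X_0$ and $X_1$ changes the sign of $\zeta_0$, so $\mathbb E[\zeta_0|X_1]=-b(X_1)$. For $s\ge1$, the Markov property then gives

$$\mathbb E\zeta_0\zeta_s=-\langle b,\mathcal T^{s-1}b\rangle\le0.$$

By stationarity, $\|R\|_*^2\le2t\,\mathbb E\bar r^2+2t\Pr(|r|>1)=2t\|r\|_*^2$. ∎

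Next we need a way to combine estimates that both resists outliers and reduces spread. The mean fails the first requirement. The median can fail the second, when the values form two equal clusters. The interquartile mean meets both.

**Lemma 2.** *Let $W_1,\dots,W_m$ have common distribution function $F$ and empirical distribution function $\hat F$. Suppose that $\rho=\|W_1\|_*\le1/3$ and that*

$$\operatorname{Var}\hat F(z)\le\kappa F(z)(1-F(z))\quad\text{for all }z.$$

*Then $\|\mathrm{IQM}(W)-c\|_*\le14\sqrt\kappa\,\rho$ for some constant $c$.*

*Proof.* The case $\rho=0$ is trivial. Let $\chi(a)$ be $2a-\frac12$ clipped to $[0,1]$. Then $\mathrm{IQM}(W)$ is the mean of the law with distribution function $\chi\circ\hat F$. Let $c$ be the mean for $\chi\circ F$, so that

$$\mathrm{IQM}(W)-c=\int_{\mathbb R}\big[\chi(F(z))-\chi(\hat F(z))\big]\,dz.$$

Put $b=3\rho\le1$. Then $\Pr(|W_1|\ge b)\le1/9$.

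Since $\chi$ is 2-Lipschitz, the integrand has $L^2$ norm at most $\sqrt\kappa$ at each $z$. The integral over $[-b,b]$ therefore has $L^2$ norm at most $6\sqrt\kappa\rho$.

Outside this interval, $\chi\circ F$ equals 0 or 1. The rest of the integral is thus $I_+-I_-$, where

$$I_+=\int_b^\infty\big[1-\chi(\hat F(z))\big]dz\ge0,\qquad I_-=\int_{-\infty}^{-b}\chi(\hat F(z))\,dz\ge0.$$

If $I_+>v$, then $\hat F(b+v)<3/4$, whereas $F(b+v)\ge8/9$. These differ by more than $1/8$, so Chebyshev's inequality gives

$$\Pr(I_+>v)\le64\kappa\,(1-F(b+v))\le64\kappa\Pr(W_1>v).$$

Likewise $\Pr(I_->v)\le64\kappa\Pr(W_1<-v)$. Hence $\Pr(|I_+-I_-|>v)\le64\kappa\Pr(|W_1|>v)$. Integrating against $2v\,dv$ on $[0,1]$ gives $\|I_+-I_-\|_*\le8\sqrt\kappa\rho$. Add the two bounds. ∎

### 3.2 The Recovery Theorem

**Theorem 1.** *For every $\alpha>0$ there is a constant $K_\alpha$ such that the following holds. Suppose that the gap is at least $\gamma$ and that $\operatorname{Var}U(X)\le V$, where $V\ge1$. Let $0<\delta\le1$. With parameters depending only on $\alpha,\gamma,V,\delta$, Algorithm 1 makes at most*

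$$\frac{K_\alpha}{\gamma}\Big(\frac V{\delta^2}\Big)^{1+\alpha}$$

*calls, and for every denoiser it satisfies*

$$\operatorname{err}(\hat U)\le\delta+K_\alpha\sqrt{\varepsilon/\gamma}.$$

*Proof.* Choose an integer $L\ge2$ with $L^{2\alpha}\ge1600$, and set

$$m=1600L^2,\qquad t=\Big\lceil\frac{\log m}{2\gamma}\Big\rceil,\qquad k_1=\lceil\log_L(4\sqrt V)\rceil,\qquad k_2=\lceil\log_L(1/\delta)\rceil.$$

Take $\hat U=\hat U_{k_1+k_2}$. It makes at most $2tm^{k_1+k_2}$ calls. The cost bound follows from $t\le(\log m)/\gamma$, $m\le L^{2+2\alpha}$ and $L^{k_1+k_2}\le4L^2\sqrt V/\delta$.

Let $\eta=4\sqrt{mt\varepsilon}$. It suffices to show that $\operatorname{err}(\hat U)\le\delta+8L\eta$. Since $\operatorname{err}\le1$, we may assume $\eta\le1/(8L)$. Define the error at depth $k$ and scale $\sigma\ge1$ by

$$\rho_k(\sigma)=\inf_c\big\|(\hat U_k(X)-U(X)-c)/\sigma\big\|_*.$$

We claim that

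$$\rho_k(\sigma)\le\tfrac14\quad\Longrightarrow\quad\rho_{k+1}(\sigma)\le\frac{\rho_k(\sigma)}{2L}+\eta.\tag{3}$$

To prove (3), first modify the top level of $\hat U_{k+1}(X)$. Draw its $m$ paths from the true chain, but compute their sums and all recursive estimates as before. Let $X^{(i)}$ be the endpoints and $R_i$ the path errors. Choose $c$ nearly optimal in $\rho_k(\sigma)$, and put

$$W_i=(\hat U_k(X^{(i)})-U(X^{(i)})-c)/\sigma.$$

Each $X^{(i)}$ has law $\mathcal P$, so $\|W_i\|_*$ is arbitrarily close to $\rho_k(\sigma)$. Moreover,

$$(\hat U_{k+1}(X)-U(X)-c)/\sigma=\mathrm{IQM}\big((W_i+R_i/\sigma)_{i\le m}\big).$$

Fix $z$, and let $g(x)=\Pr(W_i\le z\mid X^{(i)}=x)$. This function has values in $[0,1]$ and mean $F(z)$. Given $X$, the indicators of $W_i\le z$ are independent with mean $\mathcal T^tg(X)$. Therefore

$$\operatorname{Var}\hat F(z)\le\operatorname{Var}(\mathcal T^tg)+\frac{F(z)(1-F(z))}m\le\frac2mF(z)(1-F(z)).$$

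Lemma 2 applies, with contraction factor $14\sqrt{2/m}\le1/(2L)$. Adding the terms $R_i/\sigma$ changes the IQM by at most $\max_i|R_i|$. By Lemma 1, this change has $\|\cdot\|_*$ at most $\sqrt{6mt\varepsilon}$.

Now return to the actual algorithm. Let $\mu$ and $\nu$ be the joint laws of $X$, the top-level paths and the recursive outputs, in the modified and actual experiments respectively. They differ only in $mt$ reconstruction steps. Under $\mu$, the input to each such step has law $\mathcal P(\tilde x)$. The chain rule gives $\mathrm{KL}(\mu\|\nu)=mt\varepsilon$. For any $\varphi$ with values in $[0,1]$,

$$\|\varphi\|_{L^2(\nu)}\le\|\varphi\|_{L^2(\mu)}+H(\mu,\nu)\le\|\varphi\|_{L^2(\mu)}+\sqrt{mt\varepsilon}.$$

Take $\varphi$ to be the capped absolute error at scale $\sigma$, recentred as in Lemma 2. Since $\sqrt6+1\le4$, this proves (3).

It remains to iterate. Let $\sigma_k=L^{k_1-k}$. Initially $\rho_0(\sigma_0)\le\sqrt V/\sigma_0\le1/4$. Dividing the scale by $L$ multiplies $\rho$ by at most $L$. Hence, inductively for $k<k_1$,

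$$\rho_{k+1}(\sigma_{k+1})\le L\Big(\frac1{8L}+\eta\Big)\le\frac14.$$

Thus $\rho_{k_1}(1)\le1/4$. Applying (3) another $k_2$ times at scale 1 preserves this bound and gives

$$\operatorname{err}(\hat U)=\rho_{k_1+k_2}(1)\le(2L)^{-k_2}+2\eta\le\delta+2\eta.\qquad∎$$

The theorem assumes nothing about the long-run behaviour of the model chain. That chain may be non-ergodic, or spend almost all its time in spurious modes.

On $\{0,1\}^d$ we have $\Pr(U>d\log2+z)\le e^{-z}$, so $V=(d+2)^2$ is always valid. The cost is then polynomial in $d$, $1/\gamma$ and $1/\delta$. When $\mathcal C$ masks one random variable, $\varepsilon$ is the excess pseudo-likelihood loss per variable. In that case the theorem is a version of Brook's lemma for conditionals that agree with no joint distribution.

### 3.3 Well-Separated Modes

If the corruption rarely confuses different modes, the global gap is tiny. The same algorithm then recovers the energy within each mode, without being told what the modes are.

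**Corollary 1.** *Let $\Lambda(x)$ label a finite partition of the state space. Suppose that $\mathcal P$ conditioned on each part has gap at least $\gamma$ and energy variance at most $V$. Then the estimator of Theorem 1 satisfies*

$$\inf_{c(\cdot)}\big\|\hat U(X)-U(X)-c(\Lambda(X))\big\|_*\le\delta+K_\alpha\sqrt{(\varepsilon+h_\Lambda)/\gamma},$$

*where $h_\Lambda$ is the conditional entropy of $\Lambda(X)$ given $\tilde X$.*

*Proof.* Conditioning on a part shifts $U$ by a constant on that part. It also divides the posterior by the posterior probability of the part. The excess losses for the conditioned problems therefore average to $\varepsilon+h_\Lambda$. Apply Theorem 1 to each part and use Minkowski's inequality. ∎

## 4 Lower Bounds

### 4.1 Accuracy

The term $\sqrt{\varepsilon/\gamma}$ is unavoidable in the neighbourhood of every problem.

**Theorem 2.** *Let $(\mathcal P,\mathcal C)$ have gap exactly $\gamma>0$. For all sufficiently small $\varepsilon$, there are a distribution $\mathcal P'$ with gap at least $\gamma/3$ and a denoiser with excess loss at most $\varepsilon$ under both $\mathcal P$ and $\mathcal P'$, such that every estimator has*

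$$\operatorname{err}(\hat U)\ge\tfrac18\sqrt{\varepsilon/\gamma}$$

*under one of them, however many calls it makes. If $\mathcal P$ is a uniform bit, this holds for all $\varepsilon\le\gamma$.*

*Proof.* Bounded functions are dense in $L^2(\mathcal P)$. So there is an $f$ with mean 0, variance 1, $|f|\le B<\infty$ and $\mathcal E(f)\le2\gamma$. For a uniform bit, $B=1$. Let $\varepsilon\le\gamma/B^2$, and put

$$a=\tfrac12\sqrt{\varepsilon/\gamma},\qquad\mathcal P'=(1+af)\mathcal P.$$

The density ratio lies in $[\frac12,\frac32]$. Both $\mathcal E$ and the variance are infima of expected squares, so the gap of $\mathcal P'$ is at least $\gamma/3$.

Let $P_\theta$ be the exact posterior of $\mathcal P'$, and put $g=\mathbb E[f|\tilde X]$. The excess loss under $\mathcal P$ is

$$\mathbb E\big[\log(1+ag)-\log(1+af)\big]\le2a^2\,\mathbb E(f-g)^2=2a^2\mathcal E(f)\le\varepsilon.$$

Here we expanded $-\log$ about $1+ag$. The linear term has mean zero, and the second derivative is at most 4.

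The estimator behaves identically in the two problems. Suppose that its error is at most $b$ in both. Since $\mathcal P\le2\mathcal P'$, the triangle inequality under $\mathcal P$ gives

$$\inf_c\|\log(1+af)-c\|_*\le(1+\sqrt2)\,b.$$

The variable $\log(1+af)$ has standard deviation at least $2a/3$. It lies in an interval of length $\log3$, to which $c$ may be restricted. The left side is therefore at least $2a/(3\log3)$, which gives $b\ge a/4$. ∎

### 4.2 Number of Calls

With an exact denoiser, one can average the partial sums (1) along a single path of $q$ steps. The result is $U(X)-\frac1q\sum_{s=1}^qU(X_s)$, whose second term has variance at most $2V/(\gamma q)$. One might hope to do better, since exact calls are noiseless and can be placed adaptively. The next theorem rules this out. It uses masking noise on strings of four symbols, which keeps one random position and erases the other three.

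**Theorem 3.** *Let $0<\gamma\le1/500$ and $0<\delta\le\sqrt V/30$. There is an alphabet size $N$ with the following property. Consider any algorithm that receives independent examples $X,X'\in[N]^4$ and makes*

$$q\le10^{-6}\,\frac{V}{\gamma\delta^2}$$

*calls to the exact denoiser for this masking noise. For some $\mathcal P$ with gap at least $\gamma$ and $\operatorname{Var}U\le V$, the algorithm misses $U(X)-U(X')$ by more than $\delta$ with probability at least $2/3$.*

We use one external result (Friedman, 2008). The union of three independent uniform perfect matchings on $2n$ vertices has second adjacency eigenvalue at most $2\sqrt2+o(1)$, with probability tending to 1 as $n\to\infty$.

*Proof.* We build a distribution with many energy levels. The calls will reveal only differences between levels, and they will reveal a new difference only rarely.

**Levels.** Choose $h\in(2\delta,3\delta)$ with $e^h$ rational, and a rational $\beta\in[400\gamma,500\gamma]$. Let $J=\lfloor\sqrt V/(3\delta)\rfloor$. Then $\beta\le1$, $J\ge10$ and $J\ge\sqrt V/(4\delta)$. Define a distribution on the integers by

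$$w_j=\frac{3\,(J-|j|)_+^2}{2J^3+J}.$$

Its square root changes by the same absolute amount at each of $2J$ steps, so

$$\sum_j\big(\sqrt{w_{j+1}}-\sqrt{w_j}\big)^2\le3/J^2.\tag{4}$$

For $|j|<J$, level $j$ consists of $M_j=Mw_je^{hj}$ elements, each of probability $e^{-hj}/M$. It has total probability $w_j$ and energy $hj+\log M$. Hence $\operatorname{Var}U\le h^2J^2\le V$. We let $M\to\infty$ through values for which every $M_j$ is even and all counts below are integers. All other parameters stay fixed.

**Blocks.** We partition the set $\Omega$ of elements in four ways. The first three partitions are independent uniform perfect matchings within each level.

For the fourth, fix a positive integer $n$ such that $ne^{hi}$ is an integer for $0\le i\le2J$. A *bridge* between levels $j<l$ is a block with $n$ elements of level $j$ and $ne^{h(l-j)}$ elements of level $l$. Its two sides have equal probability. For each $j<l$, form $\beta w_lM_j/n$ such bridges, keeping all bridges disjoint. For every ordered pair $j\ne l$, a fraction $\beta w_l$ of level $j$ then lies in bridges to level $l$. There is room for them because $\beta\le1$. The remaining elements are singleton blocks.

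Take $N=|\Omega|^2$. Name the blocks of each partition by an independent uniform injection into $[N]$. Represent each element by the names of its four blocks. The corruption reveals one block containing $X$, and the posterior is $\mathcal P$ conditioned on that block. On unused names, let the denoiser return the uniform distribution.

**The gap.** With probability $1-o(1)$, the three matchings have second eigenvalue at most $2.9$ on every level. Call such an instance *good*. In a good instance each level is connected, so no two elements share all their blocks, and the representation is injective.

Write $\mathcal E=\frac14\sum_{i=1}^4\mathcal E_i$, where $\mathcal E_i$ is the expected variance within a block of partition $i$. Decompose $f=\bar f+g$, where $\bar f$ is the average of $f$ on each level. If $A$ is the adjacency operator of the matchings, then

$$\sum_{i\le3}\mathcal E_i(f)=\tfrac12\langle g,(3I-A)g\rangle\ge\tfrac1{20}\|g\|_2^2.$$

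The bridges between $j$ and $l$ have total probability $2\beta w_jw_l$. Hence

$$\mathcal E_4(\bar f)=\frac\beta2\sum_{j<l}w_jw_l(\bar f_j-\bar f_l)^2=\frac\beta2\operatorname{Var}\bar f.$$

Also $\mathcal E_4(\bar f)\le2\mathcal E_4(f)+2\|g\|_2^2$. Together these give

$$\operatorname{Var}f=\operatorname{Var}\bar f+\|g\|_2^2\le\frac4\beta\mathcal E_4(f)+\frac5\beta\|g\|_2^2\le\frac{400}\beta\mathcal E(f).$$

So every good instance has gap at least $\gamma$.

**What the calls reveal.** Now run the algorithm on a random instance, without conditioning on goodness. All $o(1)$ terms below are uniform over algorithms. Let $j_0$ and $j_0'$ be the levels of $X$ and $X'$. They are independent with law $w$.

A call at a name not previously displayed hits a used name with probability $O(1/|\Omega|)$. Up to an event of probability $o(1)$, the algorithm therefore sees only the balls of radius $2q+2$ around $X$ and $X'$ in the incidence graph of elements and blocks. The sizes of these balls are bounded independently of $M$.

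Expose the balls breadth first, recording each element's fourth block as soon as the element is met. Each newly exposed matching partner is uniform on all but $O(1)$ elements of its level. With probability $1-o(1)$, it lies in a fourth block not met before. Thus, up to $o(1)$ in total variation, the balls are disjoint trees generated as follows. For each root, and each element reached by a matching, the fourth block is chosen independently given the element's level $j$:

- With probability $1-\beta$, it is a singleton.
- With probability $\beta$, draw $l\sim w$. The block is a singleton if $l=j$, and a bridge to level $l$ otherwise.

A call at a matching block displays two equally likely elements. A call at a fourth block displays a distribution whose shape depends only on $l-j$. All new names are random and carry no information about levels.

Let $\lambda_1,\dots,\lambda_q$ be independent of each other and of $(j_0,j_0')$. Each is drawn from $w$ with probability $\beta$, and is a blank symbol otherwise. Put $\xi_s=\lambda_s-j_0$, where subtraction leaves blanks unchanged.

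The exploration of the trees can be simulated from $\xi=(\xi_1,\dots,\xi_q)$ and $j_0'$ alone. For each displayed element in the tree of $X$, the simulator keeps its relative level $j-j_0$. When a new fourth block in that tree is called, it reads the next unused $\xi_s$. A blank gives a singleton. Otherwise it computes $l-j=\xi_s-(j-j_0)$. The tree of $X'$ is generated directly from $j_0'$.

**Estimating the level.** Since $\delta<h/2$, an answer within $\delta$ of $U(X)-U(X')=h(j_0-j_0')$ determines $j_0$ once $j_0'$ is known. The success probability is therefore at most $\Pr(\hat\jmath=j_0)+o(1)$, for some integer-valued function $\hat\jmath$ of $\xi$ and independent randomness.

Subtracting 1 from each of the independent variables $j_0,\lambda_1,\dots,\lambda_q$ changes $(j_0,\xi)$ into $(j_0-1,\xi)$. By (4) and subadditivity, the laws of these two pairs satisfy

$$H^2\le\frac{3(1+\beta q)}{J^2}\le0.03+0.024<\frac1{16}.$$

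Their total variation distance is at most $1/4$. Consequently,

$$\Pr(\hat\jmath=j_0)=\Pr(j_0-1<\hat\jmath)-\Pr(j_0<\hat\jmath)\le\tfrac14.$$

Instances are good with probability $1-o(1)$. So for large $M$, some good instance has success probability at most $1/3$. ∎

### 4.3 The Optimal Trade-off

**Corollary 2.** *Let $0<\gamma\le1/500$, $V\ge1$ and $q\ge1$. Consider all triples $(\mathcal P,\mathcal C,P_\theta)$ with excess loss at most $\varepsilon$, gap at least $\gamma$ and energy variance at most $V$. Let $\mathcal R$ be the smallest worst-case value of $\operatorname{err}^2$ attainable with $q$ calls. Then, for an absolute constant $c>0$ and every $0<\alpha<1$,*

$$c\,\min\Big\{1,\ \frac\varepsilon\gamma+\frac V{\gamma q}\Big\}\ \le\ \mathcal R\ \le\ K'_\alpha\Big(\frac\varepsilon\gamma+\frac V{(\gamma q)^{1-\alpha}}\Big).$$

*Proof.* For the upper bound, use Theorem 1 with cost exponent $1/(1-\alpha)$, and solve its cost bound for $\delta$. If the solution exceeds 1, use $\operatorname{err}\le1$ instead.

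For the first term of the lower bound, apply Theorem 2 with loss $\min\{\varepsilon,3\gamma\}$ to a uniform bit whose flip noise gives gap $3\gamma$. Both resulting distributions have energy variance at most 1.

For the second term, run the estimator on $X$ and on $X'$, using $2q$ calls in all. Apply Theorem 3 with $\delta=\min\{1/30,\ 10^{-3}\sqrt{V/(2\gamma q)}\}$. This gives $2\operatorname{err}\ge\sqrt{2/3}\,\delta$. Take the larger of the two lower bounds. ∎

## 5 Conclusion and Future Work

A denoiser trained at one noise level determines the energy of typical examples to accuracy of order $\sqrt{\varepsilon/\gamma}$, and no better. Short steps through midpoints can miss this accuracy completely. Branching paths attain it, with a number of calls that is nearly optimal and does not depend on the size of the state space.

These results have limits. They concern points drawn from the data distribution, and they leave the normalizing constant undetermined. The constants in Theorem 1 are large, and we have not tested the algorithm experimentally. Two questions remain open. The first is whether the extra exponent $\alpha$, which is unnecessary for exact denoisers, can be removed for imperfect ones. The second is whether Gaussian or salt-and-pepper corruption permits fewer calls than the masking noise of Theorem 3.
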